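# Simultaneous Inference for Massive Data: The Communication Cost of a Group of Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when root-$N$ simultaneous confidence intervals can be computed for a group of $g$ coefficients in an $s$-sparse linear model of dimension $d$ with unknown design covariance. The $N=nk$ observations are stored on $k$ machines. Each machine may exchange $b$ bits, at least the cost of logarithmically many gradients, in any number of rounds. Up to logarithmic factors, such intervals exist if and only if
$$d\lesssim N\qquad\text{or}\qquad s^2\lesssim\min\Big\{N,\ n+\frac{kb}{d}\Big(1+\frac ng\Big)\Big\}.$$
In the second case a distributed bootstrap has asymptotically exact coverage. Polynomially beyond the boundary, every protocol loses a polynomial factor in width. In particular, $n$ prespecified coefficients are as expensive as all $d$. The same sparsity threshold holds for high-dimensional logistic regression.

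## 1 Introduction

### 1.1 Background

When data are spread over a cluster, moving them is far slower than computing on them. A procedure is therefore called communication-efficient if each machine sends only a few $d$-dimensional vectors. Yu, Chao and Cheng (2020) showed that in low dimensions this is enough for simultaneous inference on a group of parameters: the master node collects gradients and bootstraps them. They proposed the high-dimensional problem as the next step, and later gave sufficient conditions for it (Yu, Chao and Cheng, 2022).

Those conditions are much stronger than the ones needed with pooled data. This leaves a basic question. Is the gap caused by the algorithms, or does simultaneous inference have a communication cost of its own? If it does, how does the cost grow with the size of the group?

### 1.2 Our Contributions

We answer both questions, up to logarithmic factors, for every dimension, sparsity, group size and number of machines. The answer is governed by the effective sample size
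$$m=\min\Big\{N,\ n+\frac{kb}{d}\Big(1+\frac ng\Big)\Big\}.\tag{1}$$

- Our main result is a lower bound. If $s^2$ exceeds $m$ and $d$ exceeds $N$, each by a large enough power of $\log d$, then no protocol attains root-$N$ width. Interaction and computation are unrestricted.
- Below the threshold $s^2\approx m$, we give a protocol with logarithmically many rounds, root-$N$ width and exact asymptotic coverage. It needs no sparsity of the inverse Hessian.
- The lower bound rests on a new inequality for interactive protocols (Lemma C.1). Roughly, machines cannot count weak signals without paying to locate them.

### 1.3 Related Works

With pooled data, the debiased lasso gives root-$N$ intervals when $s\ll\sqrt N/\log d$ (Zhang and Zhang, 2014; van de Geer et al., 2014; Javanmard and Montanari, 2014). Cai and Guo (2017) showed that this sparsity is needed. Our hard instance uses their mechanism, in which weak predictors are aligned with weak correlations of the design.

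Averaging debiased estimators requires roughly $ks^2\ll n$ (Lee et al., 2017; Battey et al., 2018). The closest work is Yu, Chao and Cheng (2022). In the linear model their `n+k-1-grad` bootstrap is valid when $n\gg\bar s^3$ and $N\gg\bar s^4$, where $\bar s$ also bounds the row sparsity of the inverse Hessian. They leave minimax optimality of their conditions open. We know of no published communication lower bound for this problem.

Braverman et al. (2016) proved distributed data processing inequalities for sparse estimation. Dagan and Shamir (2018) treated one planted correlation; their Gaussian bound assumes $n\gtrsim d^6$. Lemma C.1 is related to gap-Hamming lower bounds and their compositions (Chakrabarti and Regev, 2012; Woodruff and Zhang, 2012). Its proof combines moment matching (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011) with a martingale view of protocols (cf. Girish et al., 2023). Setting aside heavily discussed coordinates is an idea from lifting theorems (Göös, Pitassi and Watson, 2017).

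### 1.4 Notations

We write $\Lambda=\log(dN)$ and $\mathbf 1_l$ for the $l$-th basis vector. Soft thresholding at level $t$ is $\mathrm{soft}(\cdot,t)$, and $\psi_1,\psi_2$ are the usual Orlicz norms. Constants, including those in $\lesssim$, depend only on the fixed numbers $K$ and $\alpha$ below. Limits are taken as $N\to\infty$, uniformly in the other parameters. "With high probability" means with probability $1-o(1)$. We assume $n\ge3$.

## 2 Methodology

The data are i.i.d. copies of $Z=(x,y)\in\mathbb R^d\times\mathbb R$. The loss is $\mathcal L(\theta;Z)=\Psi(x^\top\theta)-yx^\top\theta$, where $\Psi(t)=t^2/2$ in the linear model and $\Psi(t)=\log(1+e^t)$ in the logistic model. The expected loss $\mathcal L^*$ has minimizer $\theta^*$ and Hessian $H(\theta)$. Under the assumptions of Section 3, there is a constant $K_1\ge1$ such that the eigenvalues of $H(\theta)$ lie in $[1/K_1,K_1]$ whenever $\|\theta\|_2\le2$.

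### 2.1 Distributed Data Processing

Each of $k$ machines holds $n$ observations, and the first is the master. In a *$b$-bit protocol*, at most $b$ bits cross each master–worker link. A bit may depend on the sender's data, on earlier messages, and on public and private randomness. The next speaker is determined by the earlier messages and the public randomness. Our lower bound uses only that at most $kb$ bits are sent in total, and allows every machine to see every bit.

Fix $\alpha\in(0,1/2)$ and a group $G\subset\{1,\dots,d\}$ of size $g$. The master outputs intervals $(I_l)_{l\in G}$. They are *honest* over a model $\mathcal P$ if $P(\theta^*_l\in I_l\text{ for all }l\in G)\ge1-\alpha$ for every $P\in\mathcal P$. We study
$$\mathrm{Len}=\inf_{\text{honest }b\text{-bit protocols}}\ \sup_{P\in\mathcal P}\ \mathbb E_P\max_{l\in G}|I_l|.$$

### 2.2 Distributed Bootstrap Algorithm

Each machine forms three disjoint folds of size $n'=\lfloor n/3\rfloor$. Put $N'=kn'$, $\tau=\lceil2K_1^2\Lambda\rceil$ and $q=\lfloor b/(C_0d\Lambda^2)\rfloor$, where $C_0$ is a large constant.

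Each $l\in G$ needs a debiasing direction. It is learned from a *pool* of second-fold observations, formed in whichever of two ways gives the larger pool.

- **Collect.** Each worker sends $\min(n',q)$ covariate vectors to the master. Together with the master's own, they form the pool for every $l$.
- **Delegate.** Each $l$ is assigned $\min(k,\lfloor kq/g\rfloor)$ machines in cyclic order, so that no machine serves more than $q$ coefficients. Their second folds form the pool for $l$. They send only Hessian–vector products.

If $q\ge1$, the pool has size $\gtrsim\min\{N,\,n+kq+Nq/g\}\gtrsim m/\Lambda^2$.

**Algorithm 1.**

1. Compute the pilot $\widetilde\theta$ of Section 2.3 on the first fold, and send it to the workers.
2. For each $l\in G$, split its pool into $\tau$ equal batches. Let $\widehat H_t$ be the average of $\nabla^2\mathcal L(\widetilde\theta;Z)$ over batch $t$. With $\xi=C\Lambda^2/\sqrt m$ and $w^{(0)}=0$, iterate
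$$w^{(t)}=w^{(t-1)}+K_1^{-1}\,\mathrm{soft}\big(\mathbf 1_l-\widehat H_tw^{(t-1)},\,(2t-1)\xi\big).$$
Let $\widetilde\Theta\in\mathbb R^{g\times d}$ have rows $w_l=w^{(\tau)}$.
3. On the third fold put $\mathbf g_{ij}=\nabla\mathcal L(\widetilde\theta;Z_{ij})$. Machine $j$ sends its average $\mathbf g_j$. With $\bar{\mathbf g}=k^{-1}\sum_j\mathbf g_j$, set $\widehat\theta_G=\widetilde\theta_G-\widetilde\Theta\bar{\mathbf g}$.
4. Using standard Gaussian multipliers $\epsilon$, the master computes the conditional quantiles $c_W(\cdot)$ of
$$W=\frac1{\sqrt{n'+k-1}}\Big\|\widetilde\Theta\Big(\sum_{i=1}^{n'}\epsilon_{i1}(\mathbf g_{i1}-\bar{\mathbf g})+\sum_{j=2}^k\epsilon_j\sqrt{n'}(\mathbf g_j-\bar{\mathbf g})\Big)\Big\|_\infty .$$
It returns $\widehat\theta_l\pm c_W(1-\alpha)/\sqrt{N'}$ for $l\in G$.

Step 4 is the `n+k-1-grad` bootstrap of Yu, Chao and Cheng (2020).

Transmitted numbers are clipped at $\pm(dN)^{10}$ and rounded to multiples of $(dN)^{-10}$. With high probability no clipping occurs, and the rounding errors are smaller than every error term in the proofs. Each link carries $O(q\Lambda)$ vectors of $O(d\Lambda)$ bits. This is at most $b$ bits when $C_0$ is large.

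### 2.3 Pilot Estimator

We use iterative hard thresholding with relaxed sparsity (Jain, Tewari and Kar, 2014). Split the $N'$ first-fold observations into $\tau$ equal batches and start from $\theta^{(0)}=0$. In round $t$, take a gradient step of size $1/K_1$ on the average loss of batch $t$. Then keep the $s_+=\min\{d,s+\lceil4K_1^4s\rceil\}$ entries of largest magnitude. The last iterate is $\widetilde\theta$.

## 3 Theoretical Results

Section 3.1 describes the results. Section 3.2 states them for the linear model, and Section 3.3 for logistic regression.

### 3.1 An Overview

We ignore logarithmic factors here. In the linear model with $d\ll N$, a few gradients per machine suffice for any group. For $d\gg N$, the same budget gives the following boundary.

| Group size | Root-$N$ width is attainable if and only if |
|---|---|
| $g\le\min(n,k)$ | $s\lesssim\sqrt{N/g}$ |
| $g\ge\min(n,k)$ | $s\lesssim\sqrt{n+k}$ |

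Thus a single coefficient tolerates the same sparsity as with pooled data, while a group does not.

The budget can also be read off from (1). When $n\ll s^2\ll N\ll d$, the smallest sufficient budget among $b\ge d$ is
$$b_{\min}\approx d\cdot\max\Big\{1,\ \min(g,n)\,\frac{s^2}N\Big\}.$$
The first $N/s^2$ coefficients cost nothing extra. The cost then grows linearly in $g$, and it stops growing at $g=n$. As $s$ approaches $\sqrt N$, a group of size $n$ costs as much as sending the raw data.

### 3.2 Linear Model

Let $y=x^\top\theta^*+e$ and fix $K\ge4$. The model $\mathcal P$ consists of the laws satisfying the following assumptions.

- **(A1)** $\|w^\top x\|_{\psi_2}\le K$ for all unit vectors $w$, and the eigenvalues of $\mathbb E[xx^\top]$ lie in $[1/K,K]$.
- **(A2)** $e$ is centered and independent of $x$, with $\|e\|_{\psi_2}\le K$ and $\mathbb Ee^2\ge1/K$.
- **(A3)** $\|\theta^*\|_0\le s$ and $\|\theta^*\|_2\le1$.

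**Theorem 3.1 (upper bound, linear model).** *Let $b\ge C_0d\Lambda^2$ and let $N$ be large.*

*(a) If $s^2\Lambda^{20}\le m$, then $\mathrm{Len}\lesssim\sqrt{\log(2g)/N}$. Algorithm 1 uses $O(\Lambda)$ rounds, has $c_W(1-\alpha)\lesssim\sqrt{\log(2g)}$ with high probability, and satisfies*
$$\sup_{P\in\mathcal P}\ \sup_{u\in(0,1)}\Big|P\big(\sqrt{N'}\,\|\widehat\theta_G-\theta^*_G\|_\infty\le c_W(u)\big)-u\Big|=o(1).$$

*(b) If $d\le c_0N$ for a small constant $c_0$, then $\mathrm{Len}\lesssim\sqrt{\log(2g)/N}$ for every $s$.*

The next theorem shows that these are the only two cases, up to powers of $\Lambda$.

**Theorem 3.2 (lower bound, linear model).** *Let $b\ge d$ and $s\le N$, and suppose that*
$$D:=\min\{s^2/m,\ d/N\}\ge\Lambda^{12}.$$
*Then, for large $N$,*
$$\mathrm{Len}\ \gtrsim\ \frac{D^{1/6}}{\Lambda^9\sqrt N}.$$
*This holds even if $\mathcal P$ is restricted to jointly Gaussian laws.*

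**Corollary 3.3 (phase diagram).** *Let $n\asymp d^{\gamma_n}$, $k\asymp d^{\gamma_k}$, $s\asymp d^{\gamma_s}$, $g\asymp d^{\gamma_g}$ and $b\asymp d^{1+\gamma_b}\log^3d$. The exponents are fixed and nonnegative, with $\gamma_N=\gamma_n+\gamma_k>0$. Put*
$$\gamma_*=\min\big\{\gamma_N,\ \max\{\gamma_n,\ \gamma_k+\gamma_b,\ \gamma_N+\gamma_b-\gamma_g\}\big\}.$$
*If $\gamma_N>1$ or $2\gamma_s<\gamma_*$, then $\mathrm{Len}\lesssim\sqrt{\log(2g)/N}$. If $\gamma_N<1$ and $2\gamma_s>\gamma_*$, then $\mathrm{Len}\ge N^{-1/2+\gamma}$ for some $\gamma>0$ and all large $d$.*

This follows by substitution, using that $\mathrm{Len}$ is nondecreasing in $s$.

**Remark 3.4.** In the hard instance, one unknown covariate in $G$ is weakly correlated with the true predictors. It is not enough to hide these correlations. When $g\ll d$, a protocol can afford to examine a fraction of all covariates closely, and it will find some of them. We therefore give every target covariate its own decoy correlations, and show that the protocol cannot count them accurately enough to notice an excess.

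### 3.3 Generalized Linear Model

Let $\mathcal P$ now consist of the logistic models $y\mid x\sim\mathrm{Ber}(\Psi'(x^\top\theta^*))$ satisfying (A1) and (A3). The constant $K_1$ exists here too. Indeed, for $\|\theta\|_2\le2$, a unit vector $w$ and a large constant $R$,
$$w^\top H(\theta)w\ge\Psi''(R)\,\mathbb E\big[(w^\top x)^2;\,|x^\top\theta|\le R\big]\ge\Psi''(R)/(2K).$$

**Theorem 3.5 (logistic model).** *Theorems 3.1(a) and 3.2 hold for this model, without the statement about Gaussian laws.*

## 4 Discussion

Simultaneous inference has a communication cost of its own as soon as the dimension exceeds the total sample size by a power of its logarithm. Formula (1) gives that cost for every group size. On the feasible side, the bootstrap still runs on the master alone, and the extra communication goes entirely into the debiasing directions.

Several questions remain open. We locate the boundary only up to logarithmic factors, and we do not claim that the exponent $1/6$ beyond it is optimal. We do not address the efficient constant in the width, budgets below $d$ bits, or a logistic analogue of Theorem 3.1(b).

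## A Proofs of Main Results

Both proofs cover the logistic model, and so also prove Theorem 3.5.

**Proof of Theorem 3.1.** (a) Condition on the first two folds, in the events of Lemmas D.1 and D.2. With $\Delta=\widetilde\theta-\theta^*$ and $H=H(\widetilde\theta)$,
$$\widehat\theta_l-\theta_l^*=(\mathbf 1_l-Hw_l)^\top\Delta+w_l^\top\big(H\Delta-\nabla\mathcal L^*(\widetilde\theta)\big)-w_l^\top\big(\bar{\mathbf g}-\nabla\mathcal L^*(\widetilde\theta)\big).$$
The first term is $O(\Lambda^4s/\sqrt{Nm})$. Since $|\Psi'''|\le1$, the second is at most $\mathbb E|w_l^\top x|(x^\top\Delta)^2\lesssim\Lambda^2s/N$. Both are $O(\Lambda^{-6}N^{-1/2})$.

The third term is a coordinate of $-\bar X$, where $\bar X$ is the mean of the $N'$ i.i.d. centered vectors $X_{ij}=\widetilde\Theta(\mathbf g_{ij}-\nabla\mathcal L^*(\widetilde\theta))$. Their coordinates have bounded $\psi_1$ norm. Bernstein's inequality gives $\|\bar X\|_\infty\lesssim\sqrt{\log(2g)/N}$ with probability at least $1-\alpha/2$. Intervals of fixed width then prove the bound on $\mathrm{Len}$.

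Let $\Omega=\mathrm{cov}(X_{ij})$. Its diagonal is bounded below, for three reasons: $\|w_l\|_2\ge\|Hw_l\|_2/K_1\ge1/(2K_1)$; the covariance of $\nabla\mathcal L(\theta^*;Z)$ is bounded below; and moving from $\theta^*$ to $\widetilde\theta$ changes $w_l^\top\nabla\mathcal L$ by $O(\|\Delta\|_2)=o(1)$ in $L^2$.

Let $F$ be the distribution function of $\|\mathcal N(0,\Omega)\|_\infty$. Under these moment bounds, Chernozhukov, Chetverikov and Kato (2017, Proposition 2.1 and Lemma A.1; 2015, Theorem 2) give the following facts.

- The law of $\sqrt{N'}\|\bar X\|_\infty$ is within $C(\Lambda^7/N)^{1/6}$ of $F$ in Kolmogorov distance.
- $F$ is $C\sqrt\Lambda$-Lipschitz.
- Changing $\Omega$ by at most $\delta$ entrywise changes $F$ by at most $C\delta^{1/3}(1\vee\log(2g/\delta))^{2/3}$.

By the first two, the law of $\sqrt{N'}\|\widehat\theta_G-\theta_G^*\|_\infty$ is within $o(1)$ of $F$.

For the bootstrap, consider the vectors $X_{i1}$ for $i\le n'$ and $n'^{-1/2}\sum_iX_{ij}$ for $j\ge2$. There are $n'+k-1\ge\sqrt{N'}$ of them. They are independent and centered, with covariance $\Omega$ and coordinates of bounded $\psi_1$ norm. Truncate products of coordinates at $C\Lambda^2$ and apply Hoeffding's inequality. With high probability, their empirical second moment is within $\delta=C\Lambda^{5/2}N^{-1/4}$ of $\Omega$ entrywise.

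Centering at $\bar{\mathbf g}$ perturbs each coordinate of these vectors by mean square at most $N'\|\bar X\|_\infty^2/(n'+k-1)\lesssim\Lambda/\sqrt N$. By Cauchy–Schwarz, the bootstrap covariance is also within $O(\delta)$ of $\Omega$. Since $N\ge\Lambda^{20}$, the conditional law of $W$ is within $o(1)$ of $F$. Thus $c_W(u)$ lies between the $(u\pm o(1))$-quantiles of $F$ with high probability, which proves the remaining claims.

(b) With high probability the sample Gram matrix has eigenvalues in $[1/(2K),2K]$ (Vershynin, 2018, Section 4.6). Gradient descent then comes within $1/N$ of the least squares estimator in $O(\Lambda)$ rounds. Given the design, each coordinate of the least squares error is centered with $\psi_2$ norm $O(N^{-1/2})$. A union bound over $G$ finishes the proof. ∎

**Proof of Theorem 3.2.**

*Step 1: parameters.* If the minimum in (1) equals $N$, give all the data to one machine and replace $(n,k,b)$ by $(N,1,d)$. This preserves $m$ and can only help the protocol.

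We use only $\min\{g,n,\lfloor kb/d\rfloor\}$ members of $G$. From now on $g$ denotes this number, while $m$ keeps its original value. Then $m_1=Nb/(dg)$ satisfies $m_1\ge n$ and $m/3\le m_1\le2m$. Put $\Gamma=D^{1/6}$, $M=d-g$, $L=\lceil10\Lambda\rceil$ and
$$a=\frac1\Gamma,\qquad \mu=\frac1{\Lambda^3\Gamma\sqrt{m_1}},\qquad p=\frac{\Gamma^4m_1}M,\qquad s_1=\frac{\Gamma^3\sqrt{m_1}}{\Lambda^5},\qquad\lambda=\frac1{\Lambda\sqrt{C_1N}}.$$
The absolute constant $C_1\ge1$ is fixed in Lemma B.2.

We have $\Gamma\ge\Lambda^2$ and $g\le N\le d/\Gamma^6$, so $M\ge d/2$. Also $\Gamma\le\sqrt m$, because $s\le N\le m^2$. It follows that
$$\begin{gathered}p\to0,\qquad\Lambda\le s_1=o(s),\qquad s_1^2/M\to0,\qquad s_1\mu^2\to0,\\ Mpa^2\mu^2=\Lambda^{-6},\qquad s_1^2/(Mp)=\Gamma^2\Lambda^{-10},\qquad s_1a\mu=\Gamma\Lambda^{-8}.\end{gathered}\tag{2}$$

*Step 2: the decoy distribution.* Equip the polynomials of degree at most $L$ with the sup norm on $[-1,1]$. By Markov's inequality $\|f'\|\le L^2\|f\|$, applied twice, the functional $f\mapsto f(a)-f(0)-af'(0)$ has norm at most $a^2L^4$. The dual unit ball is the convex hull of the signed point evaluations. Hence there is a finitely supported signed measure $\varrho$ on $[-1,1]$ with
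$$f(a)-f(0)-af'(0)=\int f\,d\varrho\quad(\deg f\le L),\qquad\|\varrho\|\le a^2L^4.\tag{3}$$
Let $\bar\varrho$ be the symmetrization of $|\varrho|/\|\varrho\|$. Define the symmetric probability measure
$$\nu=(1-2p-pa^2)\,\delta_0+p(\delta_a+\delta_{-a})+pa^2\bar\varrho.\tag{4}$$
Its second moment is at most $3pa^2$.

*Step 3: the regression models.* Write $x=(u,v)\in\mathbb R^g\times\mathbb R^M$, where $u$ holds the chosen members of $G$. Given $B\in[-1,1]^{g\times M}$, $\vartheta\in\{0,1\}^M$ and $\beta\in\mathbb R^g$, generate
$$y\sim\mathcal N(0,1),\qquad u=\lambda y\beta+\mathcal N(0,I),\qquad v=\mu B^\top u+\lambda y\vartheta+\mathcal N(0,I).\tag{5}$$
By Bayes' formula, this is a Gaussian linear model with
$$\theta^*=\sigma^2\lambda\,(\beta-\mu B\vartheta,\ \vartheta),\qquad\mathbb Ee^2=\sigma^2=\big(1+\lambda^2\|\beta\|_2^2+\lambda^2\|\vartheta\|_2^2\big)^{-1}.$$
For the logistic case, take $y$ uniform on $\{\pm1\}$ and use the response $(1+y)/2$. This is exactly a logistic model, with $\sigma^2$ replaced by $2$ in the formula for $\theta^*$.

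We use the following priors.

- *Null.* The entries of $B$ are i.i.d. $\nu$, and $\vartheta=0$, $\beta=0$.
- *Alternative $l$, for $l\le g$.* The $\vartheta_r$ are i.i.d. $\mathrm{Ber}(\pi)$, where $\pi=s_1/M$. Draw $B$ as under the null, then set $B_{lr}=a$ wherever $\vartheta_r=1$. Let $\beta$ be $\mu B\vartheta$ with its $l$-th entry replaced by $0$.

With high probability, $\|\mu B\|_{\rm op}=o(1)$ under the null, by (2) and the matrix Bernstein inequality. Under an alternative, $s_1/2\le\|\vartheta\|_0\le2s_1$ with high probability. The overwritten entries then change $\mu B$ by $o(1)$ in Frobenius norm, and $\lambda\|(\beta,\vartheta)\|_2=o(1)$. Moreover $\theta^*$ has only $\|\vartheta\|_0+1$ nonzero entries. So every prior gives $\mathcal P$ probability $1-o(1)$.

Under the null, $\theta^*=0$. Under alternative $l$, with high probability,
$$|\theta_l^*|\ge r_*:=\lambda\mu as_1/4\asymp\Gamma\Lambda^{-9}N^{-1/2}.$$

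*Step 4: indistinguishability.* Take an honest protocol. Let the master append a bit $\phi$, equal to $1$ if $I_l\subset(-r_*,r_*)$ for all $l\le g$. The transcript has $T\le2kb$ bits. By honesty, $\mathbb E_l\phi\le\alpha+o(1)$ under every alternative.

By Lemmas B.1 and B.2, the difference $\mathbb E_0\phi-g^{-1}\sum_l\mathbb E_l\phi$ is at most $o(1)$ plus the bound of Lemma C.1, with
$$\varepsilon=10s_1/M,\qquad\eta=C\Lambda\mu\sqrt n .$$
The hypothesis $\eta\le1/(10L)$ holds because $n\le m_1$. By (2), each term in that bound tends to zero:
$$\frac{\varepsilon^2L^3\eta^2T}{gp}\lesssim\frac{s_1^2}{Mp}\Lambda^5\mu^2m_1=\Lambda^{-11},\qquad\frac{\varepsilon^2}p\lesssim\frac{\Gamma^2}d,\qquad\varepsilon^2M\lesssim\frac{s_1^2}M,$$
$$\frac{\varepsilon^2Ma^2L^8}p\lesssim\Lambda^{-2},\qquad\varepsilon^2Ma^2\eta^2k\lesssim\Lambda^2(s_1a\mu)^2\frac Nd\le\Lambda^{-14}.$$

Hence $\mathbb E_0\phi\le\alpha+o(1)$. Under the null, all the intervals contain $0$ with probability at least $1-\alpha-o(1)$. So some interval has length at least $r_*$ with probability at least $1-2\alpha-o(1)$. The same then holds for some $P\in\mathcal P$ in the support of the null prior. ∎

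## B Lemmas on Reducing to a Sequence Model

We work in the setting of the preceding proof. Let $U\in\mathbb R^{N\times g}$, $V\in\mathbb R^{N\times M}$ and $\mathbf y\in\mathbb R^N$ be the full data. The vector $\beta$ serves only to make $\theta^*$ sparse. We first show that it is statistically invisible.

**Lemma B.1.** *Replacing $\beta$ by $0$ in alternative $l$ changes the marginal law of the data by $o(1)$ in total variation.*

**Proof.** Reveal $B$ and put $\widetilde V=V-\mu UB$. The law of $(B,\mathbf y,\widetilde V)$ does not depend on the choice of $\beta$, so it suffices to compare the conditional laws of $U$. Fix $\mathbf y$ with $\lambda\|\mathbf y\|_2\le1$, which holds with high probability.

Given $(B,\mathbf y,\widetilde V)$, the $\vartheta_r$ are independent. Their means $\pi_r$ depend on $B$ only through row $l$. Let $\omega_r$ be the likelihood ratio of column $r$ of $\widetilde V$ for $\vartheta_r=1$ against $\vartheta_r=0$. Then $\pi_r\le2\pi\omega_r/p$ and $\mathbb E[\omega_r\mid\vartheta_r=1]\le e$. Therefore
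$$\mathbb E\sum_r\pi_r^2=\sum_r\pi\,\mathbb E[\pi_r\mid\vartheta_r=1]\lesssim M\pi^2/p\le\Gamma^2.\tag{6}$$

Let $R$ be the conditional density of $U$ relative to the standard Gaussian law, keeping only the mixture components with $\|\vartheta\|_0\le2s_1$. The discarded mass tends to $0$ in probability. For independent posterior draws $\vartheta,\vartheta'$,
$$\mathbb E_UR^2=\mathbb E_{\vartheta,\vartheta'}\Big[\prod_{l'\ne l}e^{\zeta_{l'}\zeta'_{l'}};\ \|\vartheta\|_0,\|\vartheta'\|_0\le2s_1\Big],$$
where $\zeta=\lambda\|\mathbf y\|_2\,\mu B\vartheta$ and $\zeta'=\lambda\|\mathbf y\|_2\,\mu B\vartheta'$.

Now average over the rows $l'\neq l$, which are independent of everything else. Given the magnitudes of a row's entries, $\zeta_{l'}$ and $\zeta_{l'}'$ are Rademacher sums with variances $\upsilon,\upsilon'\le2s_1\mu^2=o(1)$. The inequality $e^t\le1+t+t^2e^{|t|}$ and Hölder's inequality give
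$$\mathbb Ee^{\zeta_{l'}\zeta'_{l'}}\le1+\mathbb E\zeta_{l'}\zeta'_{l'}+C\,\mathbb E\upsilon\upsilon'\le1+C\langle\vartheta,\vartheta'\rangle/d+Cs_1^2/d^2 .$$
Here we used $\mathbb E(\mu B_{l'r})^4\le\mathbb E(\mu B_{l'r})^2\le1/d$. Thus the averaged second moment of $R$ is at most
$$\exp\Big(C\frac gd\sum_r\pi_r^2+C\frac{gs_1^2}{d^2}\Big).$$
This tends to $1$ in probability, by (2), (6) and $g/d\le\Gamma^{-6}$. The mean of $R$ also tends to $1$, so $\mathbb E|R-1|\to0$. ∎

**Lemma B.2.** *Set $\beta=0$ in all the priors. Up to an error $o(1)$ in total variation, any protocol for the regression data can be simulated, with no extra communication, in a mixture of the sequence models of Lemma C.1. These have $\varepsilon=10\pi$ and $\eta=C\Lambda\mu\sqrt n$. The mixing variable is public and has the same law under all the priors.*

**Proof.** The law of $(U,\mathbf y)$ no longer depends on the prior, and we make it public. Let $[U_j,\mathbf y_j]$ be the block on machine $j$. Since $g\le n$, for a large $C_1$ all the matrices
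$$A_j=[U_j,\mathbf y_j]/\sqrt{C_1n\Lambda}$$
are contractions with high probability (Vershynin, 2018, Theorem 4.4.5).

Put $\delta=\mu\sqrt{C_1n\Lambda}$. Give machine $j$ independent observations
$$X_{j,(l,r)}\sim\mathcal N(\delta B_{lr},1),\qquad\zeta_{j,r}\sim\mathcal N(\vartheta_r/\sqrt{k\Lambda},1).$$
The machine applies $A_j$ to $(X_{j,(\cdot,r)},\zeta_{j,r})$ and adds private $\mathcal N(0,I-A_jA_j^\top)$ noise. The result has the law of its part of column $r$ of $V$.

Make all the $\zeta_{j,r}$ public. The statistic $\zeta_r=k^{-1/2}\sum_j\zeta_{j,r}\sim\mathcal N(\vartheta_r/\sqrt\Lambda,1)$ is sufficient for $\vartheta_r$. The $\chi^2$ divergence between the alternative and null laws of $\zeta$ is at most $e^{2M\pi^2}-1=o(1)$, so we may give $\zeta$ its null law.

Given $\zeta$, the entries of $B$ are independent. Under alternative $l$, the entry $B_{lr}$ has law $(1-\varepsilon_r)\nu+\varepsilon_r\delta_a$, where $\varepsilon_r=P(\vartheta_r=1\mid\zeta_r)$. With high probability $\max_r|\zeta_r|\le2\sqrt\Lambda$, and then $\varepsilon_r\le10\pi$.

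Finally, let $Q=\mathcal N(0,1)$. Let $\kappa_z(x)$ be the function $(e^{\delta zx-\delta^2z^2/2}-1)1\{|x|\le4\sqrt\Lambda\}$ minus its $Q$-mean. Then $|\kappa_z|\le C\delta\sqrt\Lambda$ for complex $|z|\le2$. For $z\in[-1,1]$, the measure $(1+\kappa_z)Q$ is within $Ce^{-4\Lambda}$ of $\mathcal N(\delta z,1)$. There are $kgM\le e^\Lambda$ observations $X_{j,(l,r)}$, so replacing all their laws costs $o(1)$. ∎

## C Lemmas on Bounding the Power of a Protocol

This section is independent of the regression problem. Call $i=(l,r)\in[g]\times[M]$ a *site*. Let $Q$ be a probability measure. Let $\kappa_z(x)$ be analytic in $z$ on a neighborhood of $|z|\le2$ and real for real $z$, with
$$\kappa_0=0,\qquad\int\kappa_z\,dQ=0,\qquad|\kappa_z|\le\eta\quad(|z|\le2).$$
Given $B\in[-1,1]^{g\times M}$, the variables $X_{j,i}\sim(1+\kappa_{B_i})Q$ are independent, and machine $j\le k$ holds $(X_{j,i})_i$.

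Let $\nu$ be defined by (3) and (4), with $0<a\le1$ and $0<p\le1/12$. Under $P_0$ the $B_i$ are i.i.d. $\nu$. Under $P_l$ they remain independent, but the entries of row $l$ have laws $(1-\varepsilon_r)\nu+\varepsilon_r\delta_a$, where $0\le\varepsilon_r\le\varepsilon\le1/4$.

**Lemma C.1.** *Let $L\ge\max\{2,10\log(Mk)\}$ and $\eta\le1/(10L)$. For every protocol with $T$ bits in total and every $\{0,1\}$-valued function $\phi$ of its transcript,*
$$\mathbb E_0\phi-\frac1g\sum_{l}\mathbb E_l\phi\ \le\ \frac CL+C\varepsilon\Big[\frac{L^3\eta^2T/g+1}p+M\Big(1+\frac{a^2L^8}p+a^2\eta^2k\Big)\Big]^{1/2},$$
*where $C$ is an absolute constant.*

The idea is to flag a site at a rate proportional to the information sent about it. Few sites are flagged. Until a site is flagged, the transcript depends on its value almost as a polynomial of degree $L$. The flags exist only in the analysis and do not alter the protocol.

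*Latent inputs.* Fix the public randomness and pad the protocol to exactly $T$ bits. Let $Y_{j,i}$ be a blank symbol $*$ with probability $1/2$, and otherwise a draw from $(1+2\kappa_{B_i})Q$. Filling each blank with a private draw from $Q$ produces $X_{j,i}$. When $B_i=z$, the variable $Y_{j,i}$ has a density $\ell_z$ relative to $Q'=(Q+\delta_*)/2$. It extends analytically in $z$, with $|\ell_z-1|\le2\eta$ on $|z|\le2$.

Write $Y_j$ for the latent input of machine $j$, and $Y_{-i}$ for all latent inputs at sites other than $i$. Let $\Pi_t$ be the first $t$ bits, $\Pi=\Pi_T$, and $j(t)$ the speaker of bit $t$. By the rectangle property of protocols, the probability of a value of $\Pi_t$ given $Y$ is a product over $j$ of functions of $Y_j$. These functions do not involve $B$.

Let $\mathbb E^i$ denote expectation given $Y_{-i}$ and $B_i=0$. Under this law, given $\Pi_t$, the variables $Y_{j,i}$ are independent across $j$, with some densities $h_{j,t}$ relative to $Q'$. The density $h_{j,t}$ depends only on $\Pi_t$ and on machine $j$'s entries of $Y_{-i}$. It is a martingale in $t$ that changes only when $j$ speaks. Define
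$$J_{i,t}=\mathbb E^i\big[\mathrm{KL}(h_{j(t),t}\,\|\,h_{j(t),t-1})\mid\Pi_{t-1}\big],\qquad c_{i,t}=40L^2\eta^2J_{i,t}.$$
These depend only on $\Pi_{t-1}$ and on the speaker's entries of $Y_{-i}$.

*Flags.* Just before bit $t$, flag site $i$ with probability $1-e^{-c_{i,t}}$, using independent coins. Let $\sigma_i\in\{1,\dots,T,\infty\}$ be its first flag time, and let $\Pi^i=\Pi_{(\sigma_i-1)\wedge T}$. A *product weight for $i$* is a random variable of the form
$$w=\prod_{j=1}^kw_j(\sigma_i,\Pi^i,Y_j),\qquad0\le w_j\le1.$$

**Lemma C.2.** *For every fixed $B$, $\ \mathbb E\sum_{i,t}c_{i,t}\le200L^2\eta^2T$.*

**Lemma C.3.** *Let $w$ be a product weight for $i$, and let $\Phi(z)=\mathbb E[w\mid Y_{-i},B_i=z]$. Then $\Phi$ extends analytically to $|z|\le2$, where $|\Phi|\le2$. For $z\in[-1,1]$, we also have $\Phi(z)\le6(\Phi(0)+e^{-L})$.*

**Proof of Lemma C.1.**

*Step 1: an alarm for each row.* A protocol that discovers $l$ could spend its whole budget on that row. We cut off this event as follows. Fix $l$, let $i$ range over row $l$, and put
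$$C_t=\sum_ic_{i,t},\qquad q_*=L^3\eta^2T/g.$$
Just before bit $t$, ring an alarm with probability $1-e^{-C_t/q_*}$, again with independent coins. Let $\sigma_*$ be the first ring. By Lemma C.2, the average over $l$ of $P_0(\sigma_*<\infty)$ is at most $200/L$.

Let $\chi_i=1\{\sigma_i<\sigma_*\}$. Since $te^{-t}\le1-e^{-t}$, under any prior we have
$$\sum_i\mathbb E\chi_i\le\mathbb E\sum_tC_t\,e^{-(C_1+\dots+C_t)/q_*}\le q_*.\tag{7}$$

For $u\in[0,1]$, give $B_{lr}$ the law $\nu_{u,r}=(1-u\varepsilon_r)\nu+u\varepsilon_r\delta_a$. This interpolates between $P_0$ and $P_l$. Note that $\nu_{u,r}\ge\frac34\nu$ and $\nu_{u,r}(\{0\})\ge\frac12$. Put $\phi_*=\phi\,1\{\sigma_*=\infty\}$. It suffices to bound $|\frac d{du}\mathbb E\phi_*|$ by the right side of the lemma.

*Step 2: splitting the score.* For a signed measure $\varsigma$ and $i=(l,r)$, write $[\varsigma]_i=\varsigma(\{B_i\})/\nu_{u,r}(\{B_i\})$. Then
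$$\frac d{du}\mathbb E\phi_*=\mathbb E\Big[\phi_*\sum_i\varepsilon_r[\delta_a-\nu]_i\Big].$$
Let $\dot\ell=\partial_z\ell_z|_{z=0}$. It is centered under $Q'$, and $|\dot\ell|\le\eta$ by Cauchy's estimate. Define
$$R_i=\varepsilon_r[\delta_0+\varrho]_i+\varepsilon_ra\,[\delta_0]_i\sum_j\dot\ell(Y_{j,i}),\qquad S_i=\varepsilon_r[\delta_a]_i-R_i .$$
The score at site $i$ is $S_i+R_i'$, where $R_i'=R_i-\varepsilon_r[\nu]_i$.

By (3), $\varrho$ has total mass zero, so the $R_i'$ are centered. They are also independent. Using $\nu\ge pa^2|\varrho|/(2\|\varrho\|)$, we get
$$\mathbb ER_i^2+\mathbb ER_i'^2\lesssim\varepsilon^2\big(1+a^2L^8/p+a^2\eta^2k\big)=:v_* .$$
Hence $|\mathbb E\phi_*\sum_iR_i'|\lesssim\sqrt{Mv_*}$. It remains to bound $\mathbb E\phi_*\sum_iS_i$.

*Step 3: $S_i$ is almost orthogonal to product weights.* For a product weight $w$ for $i$, with $\Phi$ as in Lemma C.3,
$$\mathbb E[S_iw\mid Y_{-i},B_{-i}]=\varepsilon_r\Big(\Phi(a)-\Phi(0)-a\Phi'(0)-\int\Phi\,d\varrho\Big).$$
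By (3), the right side vanishes when $\Phi$ is replaced by its Taylor polynomial of degree $L$. By Cauchy's estimate, the Taylor remainder is at most $2^{1-L}$ on $[-1,1]$, and its derivative at $0$ is zero. Therefore
$$\big|\mathbb E[S_iw\mid Y_{-i},B_{-i}]\big|\le\gamma:=2^{1-L}L^4.\tag{8}$$

Given $(B,Y,\Pi,\sigma_i)$, the probability of no alarm up to time $t$ is $\prod_{t'\le t}e^{-C_{t'}/q_*}$. Each factor depends only on $\Pi_{t'-1}$ and one machine's latent input. For $t\le\sigma_i\wedge T$, this probability is thus a product weight for $i$. The same holds for the probability that another site has not been flagged, and for the product of the two. Multiplying by an indicator of $(\sigma_i,\Pi^i)$ also preserves the form.

*Step 4: unflagged sites.* We have $\phi_*(1-\chi_i)=\phi\,1\{\sigma_i=\infty\}1\{\sigma_*=\infty\}$. Its conditional mean is a product weight for $i$. By (8),
$$\Big|\mathbb E\phi_*\sum_iS_i(1-\chi_i)\Big|\le M\gamma .$$

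*Step 5: flagged sites.* We bound $\mathbb E(\sum_iS_i\chi_i)^2$. For $i\ne i'$,
$$\chi_i\chi_{i'}=\chi_i\big(1-1\{\sigma_{i'}>\sigma_i\}\big)+\chi_{i'}\big(1-1\{\sigma_i\ge\sigma_{i'}\}\big).$$
After averaging over the coins of the alarm and of the other site, the first term is a difference of two product weights for $i$. Likewise the second is a difference of two product weights for $i'$. Since $S_{i'}$ is a function of $(Y_{-i},B_{-i})$ and vice versa, (8) gives
$$|\mathbb ES_iS_{i'}\chi_i\chi_{i'}|\le4\gamma\max_i\mathbb E|S_i|\le4\gamma(L^4+\sqrt k).$$

For the diagonal terms, Lemma C.3 and $P(B_i=0)\ge1/2$ give $\mathbb E[\chi_i\mid B_i=a]\le12(\mathbb E\chi_i+e^{-L})$. Hence
$$\mathbb ES_i^2\chi_i\lesssim\frac{\varepsilon^2}p\big(\mathbb E\chi_i+e^{-L}\big)+v_* .$$
Summing and using (7),
$$\mathbb E\Big(\sum_iS_i\chi_i\Big)^2\lesssim\frac{\varepsilon^2(q_*+1)}p+Mv_*+M^2\gamma(L^4+\sqrt k).$$
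Since $Mk\le e^{L/10}$, both $M\gamma$ and the square root of the last term are $O(1/L)$. Cauchy–Schwarz completes the proof. ∎

**Proof of Lemma C.2.** The quantity $J_{i,t}$ is the mutual information of the channel from $Y_{j(t),i}$ to bit $t$, with input density $h=h_{j(t),t-1}$. Under the true value of $B_i$, the input density is $h\ell_{B_i}/\int h\ell_{B_i}\,dQ'$, which is at least $h/2$.

For a channel $\mathsf K$, mutual information equals $\min_\rho\int\mathrm{KL}(\mathsf K_y\|\rho)\,h(y)\,dQ'(y)$. So $J_{i,t}$ is at most twice the information under the true law. The chain rule and data processing then give
$$\mathbb E\sum_tJ_{i,t}\le2\sum_jI(Y_{j,i};\Pi\mid Y_{-i})\le2\sum_jI(X_{j,i};\Pi\mid Y_{-i}).$$

Give each pair $(j,i)$ an independent uniform label in $[0,1]$. Let $\mathcal I_{j,i}(u)$ be the mutual information between $X_{j,i}$ and $\Pi$, given the positions and values of the other entries of $X$ whose labels are at most $u$. The entries of $X$ are independent, so $\mathcal I_{j,i}$ is nondecreasing. The chain rule, taken in the order of the labels, gives
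$$\sum_{j,i}\int_0^1\mathcal I_{j,i}(u)\,du=I(X;\Pi)\le T\log2 .$$

Given $X$, the entries of $Y$ are independent of each other and of $\Pi$. Each is blank with probability at least $1/(2+2\eta)\ge1/3$. Thus $Y_{-i}$ can be generated from the entries of $X$ at other sites whose labels are at most $2/3$. By data processing and independence, $I(X_{j,i};\Pi\mid Y_{-i})\le\mathcal I_{j,i}(2/3)$. These terms sum to at most $3T\log2$, so $\mathbb E\sum_{i,t}J_{i,t}\le5T$. ∎

**Proof of Lemma C.3.** Fix a complex $z$ with $|z|\le2$, and put
$$f_{j,t}=\int h_{j,t}\ell_z\,dQ',\qquad F_t=\prod_jf_{j,t}.$$
Since $|f_{j,t}-1|\le2\eta\le1/10$, we can write $F_t=F_{t-1}(1+x_t)$ with $|x_t|\le5\eta$. Given $\Pi_{t-1}$, the variable $x_t$ has mean zero under $\mathbb E^i$. Its conditional second moment is at most $10\eta^2J_{i,t}$, by Pinsker's inequality.

For $L|x|\le1/2$,
$$|1+x|^L\le\exp\big(L\operatorname{Re}x+L|x|^2/2\big)\le1+L\operatorname{Re}x+2L^2|x|^2 .$$
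Hence $\mathbb E^i[|F_t|^L\mid\Pi_{t-1}]\le|F_{t-1}|^Le^{c_{i,t}/2}$.

Let $A_t=\mathbb E^i[|F_t|^L;\sigma_i>t]$, so that $A_0=1$. Then
$$A_{t-1}-A_t\ge\mathbb E^i\big[|F_{t-1}|^L(1-e^{-c_{i,t}/2});\ \sigma_i\ge t\big]\ge\tfrac12\,\mathbb E^i\big[|F_{t-1}|^L;\ \sigma_i=t\big].$$
Write $h_j$, $f_j$ and $F$ for the values at time $(\sigma_i-1)\wedge T$. Summing over $t$ gives
$$\mathbb E^i|F|^L\le2.\tag{9}$$

The flag probabilities for site $i$ do not depend on the $Y_{j,i}$. So given $(\sigma_i,\Pi^i)$, these variables are still independent with densities $h_j$. Therefore
$$\Phi(z)=\mathbb E^i\Big[w\prod_j\ell_z(Y_{j,i})\Big]=\mathbb E^i\prod_j\int h_jw_j\ell_z\,dQ',$$
which is analytic in $z$.

The numbers $\int h_jw_j\ell_z\,dQ'$ and $\int h_j(1-w_j)\ell_z\,dQ'$ both lie in the sector $|\arg|\le\pi/4$, and their sum is $f_j$. So the first has modulus at most $|f_j|$. By (9), $|\Phi(z)|\le\mathbb E^i|F|\le2$.

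Now let $z$ be real. Put $\bar w_j=\int h_jw_j\,dQ'$ and $\rho=(1-2\eta)/(1+2\eta)\ge1-1/L$. The weighted AM–GM inequality gives
$$\frac1{f_j}\int h_jw_j\ell_z\,dQ'\le\frac{\bar w_j}{\rho+(1-\rho)\bar w_j}\le\bar w_j^{\,\rho}\le\bar w_j^{\,1-1/L}.$$
By Hölder's inequality and (9), $\Phi(z)\le2^{1/L}\Phi(0)^{1-1/L}$. Finally, $t^{1-1/L}\le e(t+e^{-L})$ for $t\ge0$. ∎

## D Technical Lemmas

Assume the conditions of Theorem 3.1(a). For $\|\theta\|_2\le2$ and unit vectors $w,w'$, the variables $w^\top\nabla\mathcal L(\theta;Z)$ and $w^\top\nabla^2\mathcal L(\theta;Z)w'$ have bounded $\psi_1$ norm. Each round uses a fresh batch, so Bernstein's inequality applies conditionally on the past. We take failure probability $e^{-5\Lambda}$ per coordinate and use a union bound.

**Lemma D.1.** *With high probability, $\|\widetilde\theta-\theta^*\|_2\lesssim\Lambda\sqrt{s/N}$ and $\|\widetilde\theta-\theta^*\|_1\lesssim\Lambda s/\sqrt N$.*

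**Proof.** Let $E_t=\|\theta^{(t)}-\theta^*\|_2$, and suppose $E_{t-1}\le1$. The gradient step produces a vector $z$ with
$$z-\theta^*=(I-\bar H/K_1)(\theta^{(t-1)}-\theta^*)+\text{noise}.$$
Here $\bar H$ is an average of Hessians, and the noise has sup norm $O(\Lambda/\sqrt N)$.

Let $A$ be the union of the retained indices and the support of $\theta^*$. Thresholding removes at most $s$ entries of $z_A$, each no larger in magnitude than any retained entry. If $s_+<d$, at least $s_+-s$ retained entries lie outside the support of $\theta^*$. In either case, $\|z_A-\theta^{(t)}\|_2\le\|z_A-\theta^*\|_2/(2K_1^2)$. Thus
$$E_t\le\Big(1-\frac1{2K_1^2}\Big)E_{t-1}+C\Lambda\sqrt{s/N}.$$
This keeps $E_t\le1$ and gives the first bound after $\tau$ rounds. The second follows because the error is $O(s)$-sparse. ∎

**Lemma D.2.** *With high probability, for all $l\in G$, we have $\|w_l\|_2\le K_1$ and $\|\mathbf 1_l-H(\widetilde\theta)w_l\|_\infty\lesssim\Lambda^3/\sqrt m$.*

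**Proof.** Put $H=H(\widetilde\theta)$ and $\rho_t=\mathbf 1_l-Hw^{(t)}$. Let $E_t$ be the Euclidean distance from $\rho_t$ to the cube $[-2t\xi,2t\xi]^d$, so that $E_0=1$.

Suppose $\|w^{(t-1)}\|_2\le K_1$. A batch has size $\gtrsim m/\Lambda^3$, so $\|(\widehat H_t-H)w^{(t-1)}\|_\infty\le\xi$. The soft-thresholded vector $z_t$ in Step 2 of Algorithm 1 therefore satisfies
$$\|z_t\|_2\le E_{t-1},\qquad\|\rho_{t-1}-z_t\|_\infty\le2t\xi .$$
Since $\rho_t=(\rho_{t-1}-z_t)+(I-H/K_1)z_t$, we get $E_t\le(1-K_1^{-2})E_{t-1}$. Summing the increments gives $\|w^{(t)}\|_2\le K_1$, which closes the induction. Finally, $\|\rho_\tau\|_\infty\le2\tau\xi+E_\tau\lesssim\Lambda^3/\sqrt m$. ∎
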